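# The price of normalizing a multifold conic system block by block

Claude

*Autonomous unpublished manuscript*

**Abstract.** The condition number of a multifold conic system $A_jy\in K_j$, $j=1,\dots,r$, depends on the choice of an interior point in each cone. For linear inequalities the best choice can be made one row at a time. We ask how much is lost for other cones when each choice depends only on its own block. Consider strictly feasible systems whose optimal condition number is at most $t$. The best blockwise guarantee is $t$ for simplicial cones. For every other regular cone it lies between a constant multiple of $t^{3/2}$ and $t^2$, and for nonsimplicial polyhedral cones it has order $t^2$. For an irreducible symmetric cone of rank $n\ge2$ it equals $\min\{t^2,\sqrt n\,t^{3/2}\}$ up to absolute constants. For infeasible systems, a blockwise guarantee in terms of the optimal condition number exists only for simplicial cones.

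**Key words.** condition numbers, conic systems, preconditioning, symmetric cones

**AMS subject classifications.** Primary, 90C25; Secondary, 90C31, 65F35

## 1. Introduction

### 1.1. Multifold systems and their normalization

Let $Y$ be a real finite-dimensional normed space with closed unit ball $B$. For $j=1,\dots,r$, let $K_j$ be a cone in a finite-dimensional space $X_j$, and let $A_j:Y\to X_j$ be a nonzero linear map, called a *block*. The cones are always closed, convex, and regular (pointed, with nonempty interior), and $\preceq$ denotes the order they induce. The system $A=(A_1,\dots,A_r)$ asks for $y\ne0$ such that

$$A_jy\in K_j,\qquad j=1,\dots,r. \tag{1.1}$$

We write $A\in\mathcal D$ if (1.1) is strictly feasible, and $A\in\mathcal P$ if only $y=0$ satisfies it.

A *unit* of a cone $K$ is a point $e\in\operatorname{int}K$. It determines a minimum eigenvalue and a canonical norm,

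$$\lambda_e(x)=\max\{t: te\preceq x\}=\min_{q\in K^*\setminus\{0\}}\frac{\langle q,x\rangle}{\langle q,e\rangle},\qquad \|x\|_e=\min\{t:\pm x\preceq te\}. \tag{1.2}$$

Given units $e=(e_1,\dots,e_r)$, Cheung, Cucker, and Peña [5] define

$$\overline v_e(A)=\max_{\|y\|=1}\ \min_{j}\frac{\lambda_{e_j}(A_jy)}{\|A_j\|_{e_j}},\qquad \mathscr C_e(A)=\frac1{|\overline v_e(A)|}, \tag{1.3}$$

where $\|A_j\|_{e_j}$ is the operator norm. The value $\overline v_e$ is positive exactly on $\mathcal D$ and negative exactly on $\mathcal P$. By [5, Thm. 1.1], $\mathscr C_e(A)$ is Renegar's condition number [16] of the system with blocks $A_j/\|A_j\|_{e_j}$, measured in the maximum of the canonical norms. For linear inequalities it is the condition number of [4, 10].

The purpose of (1.3) is to discount bad conditioning that a normalization of the blocks would remove. In [5] the units are fixed in advance, and then this purpose is only partly achieved. For instance, the semidefinite block $y\mapsto y\operatorname{diag}(1,\epsilon)$, with $y\in\mathbb R$ and $0<\epsilon<1$, has condition number $1/\epsilon$ for $e=I$ and $1$ for $e=\operatorname{diag}(1,\epsilon)$. If $g=(g_1,\dots,g_r)$ consists of automorphisms of the cones, then $\mathscr C_e(gA)=\mathscr C_{g^{-1}e}(A)$. For symmetric cones, choosing units is therefore the same as preconditioning each block by an automorphism. Solvers apply restricted scalings of this kind; see, e.g., [13, sect. 5.3].

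For linear inequalities no coordination between rows is needed. Dividing each row by its norm is optimal, as Peña, Roshchina, and Soheili observe [15, Prop. 1], in analogy with the equilibration theorem of van der Sluis [17]. We ask what remains of this fact for general cones. *How close to optimal can a normalization be if it looks at one block at a time?*

For the spectral condition number of a matrix, such questions have been studied. Blockwise orthonormalization is optimal up to a factor depending on the number of blocks [6]. Jacobi scaling at worst squares the optimal condition number, and this is sharp [11]. Globally optimal structured preconditioners are treated in [7]. For conic systems, the closest results we know are those of Belloni and Freund [2] and of Peña and Roshchina [14]. They compare Renegar's condition number with geometric measures, including in [2] the width of the solution cone. Their norms are fixed, and their comparisons involve the singular values of $A$ or their analogues. Our upper bounds involve neither singular values, nor $r$, nor $\dim Y$. Our lower bounds hold for all blockwise normalizations.

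### 1.2. Statement of the main results

The *optimal condition number* of $A$ is

$$\kappa(A)=\inf_e\mathscr C_e(A).$$

A *rule* for a cone $K\subseteq X$ assigns a unit of $K$ to every block $Y\to X$, for every normed space $Y$. Once each cone has a rule, a system receives units $e_j=e_j(A_j)$. Multiplying $e_j$ by a positive scalar does not change (1.3), so linear inequalities need no rule.

For $t\ge1$ define the *price*

$$\Pi_K(t)=\inf_{\text{rules for }K}\ \sup\{\mathscr C_e(A): A\in\mathcal D,\ \kappa(A)\le t\},$$

where $A$ ranges over systems each of whose cones is $K$ or $\mathbb R_+$. A cone is *simplicial* if it is linearly isomorphic to an orthant.

**Theorem 1.1.** *Rules can be chosen for all cones so that $\mathscr C_e(A)\le\kappa(A)^2$ for every $A\in\mathcal D$. Moreover, the following hold for all $t\ge1$, with $c_K>0$ depending only on $K$.*

(i) *If $K$ is simplicial, then $\Pi_K(t)=t$.*

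(ii) *If $K$ is not simplicial, then $c_Kt^{3/2}\le\Pi_K(t)\le t^2$.*

(iii) *If $K$ is polyhedral and not simplicial, then $c_Kt^{2}\le\Pi_K(t)\le t^2$.*

Thus no exponent strictly between $1$ and $3/2$ occurs. Second-order and semidefinite cones attain the best exponent available to a nonsimplicial cone. Put

$$\varphi_n(t)=\min\{t^2,\ \sqrt{2n}\;t^{3/2}\}.$$

**Theorem 1.2.** *Rules can be chosen for all symmetric cones so that*

$$\mathscr C_e(A)\le\varphi_n(\kappa(A))$$

*whenever $A\in\mathcal D$ and each $K_j$ is symmetric of rank at most $n$. If $K$ is an irreducible symmetric cone of rank $n\ge2$, then*

$$\tfrac1{71}\varphi_n(t)\le\Pi_K(t)\le\varphi_n(t)\qquad\text{for all }t\ge1.$$

The rules in Theorem 1.2 come from a separation argument. Section 2.2 gives explicit rules with guarantee $O(\sqrt n\,t^{3/2})$ for second-order cones and, when $Y$ is Euclidean, for real semidefinite cones.

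Infeasible systems behave differently.

**Theorem 1.3.** (i) *Rules can be chosen for all simplicial cones so that $\mathscr C_e(A)=\kappa(A)$ for every $A\in\mathcal D\cup\mathcal P$ whose cones are simplicial.*

(ii) *If $K$ is not simplicial, there is $t_K<\infty$ with the following property. For every rule for $K$, the number $\mathscr C_e(A)$ is unbounded over the systems $A\in\mathcal P$ with $\kappa(A)\le t_K$ that consist of one block with cone $K$ and of linear inequalities.*

The theorems are proved in section 3. All the lower bounds already hold for Euclidean spaces $Y$.

### 1.3. Geometric interpretation of $\kappa(A)$

Call a unit $e$ a *majorant* of a block $A$ if $Az\preceq e$ for all $z\in B$, that is, if $\|A\|_e\le1$.

Let $A\in\mathcal D$ have solution cone $F$. Call $y$ *$t$-deep* for $A$ if $\|y\|=1$ and $y+t^{-1}B\subseteq F$. The inclusion is equivalent to

$$\pm A_jz\preceq tA_jy\qquad\text{for all }z\in B\text{ and all }j. \tag{1.4}$$

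Taking for $z$ a strict solution shows that $A_jy\in\operatorname{int}K_j$, and taking $z=y$ then gives $t\ge1$. By compactness there is a least $t$ for which a $t$-deep vector exists. Its reciprocal is the *width* of $F$.

**Proposition 1.4.** *For $A\in\mathcal D$, the number $\kappa(A)$ is the reciprocal of the width of $F$.*

*Proof.* Given units, scale them so that $\|A_j\|_{e_j}=1$. A maximizer $y$ in (1.3) satisfies $A_jz\preceq e_j\preceq\mathscr C_e(A)A_jy$ for $z\in B$, so it is $\mathscr C_e(A)$-deep. (This direction is known; see [9] and [5, sect. 1.3].) Conversely, if $y$ is $t$-deep, then $e_j=tA_jy$ is a majorant of $A_j$ and $\lambda_{e_j}(A_jy)=1/t$. Hence $\mathscr C_e(A)\le t$. ∎

Optimal units thus come from a center of $F$, which depends on all the blocks. A rule must instead pick a majorant that is small in every direction that could matter. Least upper bounds of all finite sets exist only for simplicial cones (Yudin's theorem; see [1], and [12] for the semidefinite order). Our results measure the effect of their absence on conditioning.

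The source of the exponent $3/2$ can be seen in the block

$$Ay=\begin{bmatrix}y_1&My_3\\ My_3&y_2\end{bmatrix}$$

on Euclidean $\mathbb R^3$, with $M$ large. Both $\operatorname{diag}(2,1+M^2)$ and $\operatorname{diag}(1+M^2,2)$ are majorants, and they come from $t$-deep vectors with $t$ of order $M^2$. But every majorant has $e_{11}e_{22}\ge M^2$. Any single choice is therefore too large, by a factor of order $M$, for one of these two vectors.

## 2. Good majorants and examples

### 2.1. Reduction to a single block

Let $A$ be a strictly feasible block and let $\varphi:[1,\infty)\to(0,\infty)$. A majorant $e$ of $A$ is *$\varphi$-good* if

$$e\preceq\varphi(t)Ay\qquad\text{for all $t\geq 1$ and all $y$ that are $t$-deep for }A.$$

Systems in $\mathcal D$ contain only strictly feasible blocks, so in this section rules may be arbitrary on other blocks.

**Lemma 2.1.** *If $A\in\mathcal D$ and each $e_j$ is a $\varphi$-good majorant of $A_j$, then $\mathscr C_e(A)\le\varphi(\kappa(A))$.*

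*Proof.* By Proposition 1.4 some $y$ is $\kappa(A)$-deep for $A$, and hence for every $A_j$. Then $\lambda_{e_j}(A_jy)\ge1/\varphi(\kappa(A))$, while $\|A_j\|_{e_j}\le1$. ∎

In the other direction, one linear inequality suffices to expose a majorant that is not good.

**Lemma 2.2.** *Let $Y$ be Euclidean and let $A$ be a strictly feasible block with cone $K$. Suppose that $\|A\|_e=1$, that $y/\|y\|$ is $t$-deep for $A$, and that $q\in K^*\setminus\{0\}$. Then adding one linear inequality to $A$ produces a system $S\in\mathcal D$ with*

$$\kappa(S)\le t,\qquad \mathscr C_e(S)\ge\frac{\|y\|\,\langle q,e\rangle}{2\langle q,Ay\rangle}.$$

*Proof.* We may assume $\|y\|=1$. Put $a=A^*q$. By (1.4), $\langle a,y\rangle>0$ and $\|a\|\le t\langle a,y\rangle$. The reflection $b=2\langle a,y\rangle y-a$ satisfies $\|b\|=\|a\|$ and $\langle b,y\rangle=\langle a,y\rangle$. Add the inequality $\langle b,\cdot\rangle\ge0$. Then $y$ is a strict solution of $S$ and is $t$-deep for $S$, so $\kappa(S)\le t$.

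Every solution $y'$ of $S$ of norm one satisfies $\langle a,y'\rangle\le2\langle a,y\rangle$. By (1.2), it follows that $\lambda_e(Ay')\le2\langle a,y\rangle/\langle q,e\rangle$. The maximum defining $\overline v_e(S)$ is attained at such a $y'$. ∎

### 2.2. Explicit rules

In each example $A$ is a strictly feasible block.

*Example 1 (arbitrary cones).* Let $t_0=\kappa(A)$, let $y_0$ be $t_0$-deep for $A$, and take the majorant $e=t_0Ay_0$. If $y$ is $t$-deep, then $t_0\le t$, and (1.4) with $z=y_0$ gives

$$e\preceq t_0t\,Ay\preceq t^2Ay. \tag{2.1}$$

For the remaining examples, and for section 3, we recall some facts from [8, Chaps. II–V]. A symmetric cone $K$ of rank $n$ is the cone of squares of a Euclidean Jordan algebra with identity $\mathbf 1$, where $\operatorname{tr}\mathbf 1=n$. It is self-dual for $\langle x,u\rangle=\operatorname{tr}(x\circ u)$. The quadratic representation $P(a)$ is a self-adjoint operator that depends quadratically on $a$; for matrices, $P(a)x=axa$. It satisfies

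$$P(a)K\subseteq K,\qquad P(a)\mathbf 1=a^2,\qquad \det(P(a)x)=(\det a)^2\det x,$$

and it is an automorphism of $K$ when $a$ is invertible.

For a block with symmetric cone, let $y_0$ now maximize $\det(Ay)$ over $\{y\in B:Ay\in K\}$, and put $x_0=Ay_0\in\operatorname{int}K$. After applying $P(x_0^{-1/2})$ we have $Ay_0=\mathbf 1$. Differentiating $\log\det(Ay)$ at $y_0$ along segments in $B$, and using (1.4), we obtain

$$\operatorname{tr}(Az)\le n\quad(z\in B),\qquad \mathbf 1\preceq tAy\quad(y\ \ t\text{-deep}). \tag{2.2}$$

*Example 2 (second-order cones).* Here $n=2$. We claim that $e=\mu x_0$, with $\mu=\|A\|_{x_0}$, is $\varphi$-good for

$$\varphi(t)=\sqrt2\,t^{3/2}+t.$$

Normalize as in (2.2). For some $z\in B$, the element $Az$ has the eigenvalue $\mu$. Its other eigenvalue is at most $2-\mu$, so $-\det(Az)\ge\mu(\mu-2)$.

Let $y$ be $t$-deep, put $x=Ay$, and let $\lambda\ge1/t$ be the smaller eigenvalue of $x$. By (1.4), the eigenvalues of $P(x^{-1/2})Az$ lie in $[-t,t]$. Therefore

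$$\mu(\mu-2)\le|\det(Az)|\le t^2\det x\le t^2\lambda(2-\lambda)\le2t^2\lambda-1.$$

Thus $\mu\le1+t\sqrt{2\lambda}$, and $\mu/\lambda\le t+\sqrt2\,t^{3/2}$, as claimed.

If $Y$ is Euclidean and $Ay=(a^Ty,\bar Ay)$, then $y_0$ is a leading eigenvector of $aa^T-\bar A^T\bar A$, with its sign chosen so that $a^Ty_0>0$.

*Example 3 (real semidefinite cones).* Let $Y=\mathbb R^m$ be Euclidean, let $K=\mathbf S^n_+$, and write $Ay=\sum_iy_iG_i$. We claim that

$$e=x_0^{1/2}\Big(\sum_iH_i^2\Big)^{1/2}x_0^{1/2},\qquad H_i=x_0^{-1/2}G_ix_0^{-1/2},$$

is $\varphi$-good for $\varphi(t)=\sqrt n\,t^{3/2}$. For $n=1$ this is row normalization.

Normalize as in (2.2), so that $G_i=H_i$, and put $T=\sum_iH_i^2$. For $z\in B$ the Cauchy–Schwarz inequality gives $(Az)^2\preceq T$. The square root is operator monotone, so $Az\preceq|Az|\preceq T^{1/2}$ and $e$ is a majorant. (Bounds of this type are familiar in robust semidefinite programming [3].)

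Let $y$ be $t$-deep and put $x=Ay$. By (1.4), $(u^T(Az)v)^2\le t^2(u^Txu)(v^Txv)$ for all $u,v\in\mathbb R^n$ and $z\in B$. Maximizing over $z$ gives

$$\sum_i(u^TH_iv)^2\le t^2(u^Txu)(v^Txv).$$

Sum over $u$ in an orthonormal basis and use (2.2):

$$T\preceq t^2(\operatorname{tr}x)\,x\preceq nt^2x\preceq nt^3x^2.$$

Taking square roots proves the claim.

These rules require solving an optimization problem for each block separately. They are meant for systems with many small blocks, and we make no claim about running time.

## 3. Proof of the main results

### 3.1. Upper bounds

*Proof of Theorem 1.3(i).* In suitable coordinates a simplicial block is a list of functionals $a_i$, and its cone is an orthant. Let the $i$th coordinate of its unit $e$ be the dual norm $\|a_i\|^*$ if $a_i\ne0$, and $1$ otherwise. The block then has norm one. Any other unit $e'$ for which the block has norm one satisfies $e'_i\ge\|a_i\|^*$. Hence $\langle a_i,y\rangle/e_i$ has the same sign as $\langle a_i,y\rangle/e'_i$, and its modulus is at least as large. This relation is preserved by the minima and the maximum in (1.3). Thus these units maximize $|\overline v_e(A)|$. ∎

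The two inequalities in the Euclidean plane with normals $(t^{-1},\pm\sqrt{1-t^{-2}})$ have condition number $t$. Therefore

$$\Pi_K(t)\ge t\qquad\text{for every }K. \tag{3.1}$$

Theorem 1.1(i) follows. The upper bounds $\kappa(A)^2$ and $t^2$ in Theorem 1.1 follow from (2.1) and Lemma 2.1. We turn to symmetric cones.

**Proposition 3.1.** *Every strictly feasible block $A$ whose cone $K$ is symmetric of rank $n$ has a $\varphi$-good majorant for $\varphi(t)=\sqrt{2n}\,t^{3/2}$.*

*Proof.* Let $U=\{e:Az\preceq e\text{ for all }z\in B\}$. This set is closed and convex, and strict feasibility gives $U\subseteq\operatorname{int}K$. Each set $\{e\in U:e\preceq\varphi(t)Ay\}$ is compact. It therefore suffices to treat finitely many vectors $y_1,\dots,y_N$, where $y_j$ is $t_j$-deep and $t_1\le\dots\le t_N$. Put $u_j=t_jAy_j$. By (1.4),

$$u_j\in U,\qquad u_j\preceq t_ju_l\quad\text{for all }j,l. \tag{3.2}$$

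Suppose that no $e\in U$ satisfies $e\preceq\sqrt{2nt_j}\,u_j$ for all $j$. Then the point $(\sqrt{2nt_j}\,u_j)_j$ lies outside the convex set $\{(e+k_1,\dots,e+k_N):e\in U,\ k_j\in K\}$. This set is closed, because $U\subseteq K$ and $K$ is pointed. Strict separation gives $q_1,\dots,q_N\in K$, with sum $q$, such that

$$\sqrt{2n}\sum_j\sqrt{t_j}\,\langle q_j,u_j\rangle<\inf_{e\in U}\langle q,e\rangle. \tag{3.3}$$

Adding a small positive multiple of $\mathbf 1$ to each $q_j$ preserves (3.3), so we may assume $q_j\in\operatorname{int}K$. With $g=P(q^{1/2})$, replace $A$ by $gA$ and $q_j$ by $g^{-1}q_j$. This preserves (3.2) and (3.3) and makes $q=\mathbf 1$. Write $m_j=\langle q_j,u_j\rangle$. We will construct $e\in U$ whose trace contradicts (3.3).

Let $P(a,b)$ be the symmetric bilinear map with $P(a,a)=P(a)$. If $\pm x\preceq u$, then

$$4P(a,b)x=P(a+b)x-P(a-b)x\preceq\big(P(a+b)+P(a-b)\big)u=2P(a)u+2P(b)u. \tag{3.4}$$

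Put $p_j=\sum_{l\ge j}q_l$ and $s_j=p_j+p_{j+1}$, so that $p_1=\mathbf 1$ and $p_{N+1}=0$. Telescoping gives

$$\mathrm{Id}=\sum_j\big(P(p_j)-P(p_{j+1})\big)=\sum_jP(q_j,s_j).$$

Apply this identity to $x=Az$ with $z\in B$. Bound the $j$th term by (3.4), with $u=u_j$, $a=\sigma_j^{1/2}q_j$, and $b=\sigma_j^{-1/2}s_j$. For any $\sigma_j>0$ we find that

$$e=\frac12\sum_j\big(\sigma_jP(q_j)u_j+\sigma_j^{-1}P(s_j)u_j\big)\in U.$$

We have $\operatorname{tr}P(a)u_j=\langle a^2,u_j\rangle$, which is positive for $a\neq0$. The best choice of the $\sigma_j$ therefore gives

$$\operatorname{tr}e=\sum_j\langle q_j^2,u_j\rangle^{1/2}\langle s_j^2,u_j\rangle^{1/2}.$$

By the spectral theorem, $q_j^2\preceq(\operatorname{tr}q_j)q_j$. Likewise $s_j^2\preceq2s_j$, because $0\preceq s_j\preceq2\cdot\mathbf 1$. Using (3.2) and $t_j\ge1$, we get

$$\langle q_j^2,u_j\rangle\le m_j\operatorname{tr}q_j,\qquad \langle s_j^2,u_j\rangle\le2t_j\Big(m_j+2\sum_{l>j}m_l\Big).$$

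Now $\sum_j\operatorname{tr}q_j=n$, and $t_j\le\sqrt{t_jt_l}$ for $l>j$. The Cauchy–Schwarz inequality yields

$$(\operatorname{tr}e)^2\le2n\sum_jt_jm_j\Big(m_j+2\sum_{l>j}m_l\Big)\le2n\Big(\sum_j\sqrt{t_j}\,m_j\Big)^2.$$

This contradicts (3.3). ∎

*Proof of the upper bounds in Theorem 1.2.* Consider a strictly feasible block whose cone has rank $n$, and let $t_0$ be its own optimal condition number. Its deep vectors all have $t\ge t_0$. If $t_0\le2n$, use Example 1 and note that $t_0t\le\varphi_n(t)$ for $t\ge t_0$. If $t_0>2n$, use Proposition 3.1 and note that $\sqrt{2n}\,t^{3/2}=\varphi_n(t)$ for $t\ge t_0$. In both cases the majorant is $\varphi_n$-good. Since $\varphi_n$ is nondecreasing in $n$, Lemma 2.1 applies. ∎

### 3.2. The lower bound for symmetric cones

*End of the proof of Theorem 1.2.* For $t\le10$ the lower bound follows from (3.1). Let $t>10$ and put $\theta=t/5>2$.

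By the classification of simple Euclidean Jordan algebras [8, Chap. V], the algebra of $K$ contains $\mathbf S^n$ as a subalgebra with the same identity and trace. For the Hermitian matrix algebras, take the real matrices. For the second-order cones, take the span of the first three coordinates. Positive semidefinite matrices are squares, so they belong to $K=K^*$.

Let $k\ge2$ be the power of two with $n/2<k\le n$. A Hadamard matrix provides orthonormal vectors $g_1,\dots,g_k\in\mathbb R^n$ whose first $k$ entries are $\pm k^{-1/2}$ and whose other entries vanish. Let $\varepsilon_i$ be the coordinate vectors of $\mathbb R^n$, and put $E_i=\varepsilon_i\varepsilon_i^T$. On the Euclidean space

$$Y=\Big\{(z_0,z,\zeta)\in\mathbb R\times\mathbb R^k\times\mathbb R^k:\ \sum_l\zeta_l=0\Big\}$$

define the strictly feasible block

$$A(z_0,z,\zeta)=z_0I-\sum_{i\le k}z_iE_i+MW(\zeta),$$

where

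$$W(\zeta)=\sum_l\zeta_lg_lg_l^T,\qquad M=\min\{\theta,\sqrt{k\theta}\}.$$

For $\|\zeta\|\le1$, the matrix $W=W(\zeta)$ has zero diagonal, spectral norm at most $1$, and columns of norm at most $k^{-1/2}$. Fix $i\le k$ and write $v=\alpha\varepsilon_i+v'$ with $v'\perp\varepsilon_i$. Then

$$Mv^TWv\le\frac{2M}{\sqrt k}|\alpha|\,\|v'\|+M\|v'\|^2\le\alpha^2+\Big(\frac{M^2}k+M\Big)\|v'\|^2\le\alpha^2+2\theta\|v'\|^2.$$

On $B$ we also have $z_0I-\sum_l z_lE_l\preceq2I$. As $\theta>2$, the matrix $3E_i+3\theta(I-E_i)$ is a majorant of $A$. It equals $3\theta Ay_i$, where $y_i$ has $z_0=1$, $z_i=1-1/\theta$, and all other coordinates zero. Since $1\le\|y_i\|\le\sqrt2$ and $3\sqrt2\,\theta\le t$, the vector $y_i/\|y_i\|$ is $t$-deep.

Let $e$ be the unit that a rule assigns to $A$, scaled so that $\|A\|_e=1$. For each $l$, take $\zeta$ with $\zeta_l=1/\sqrt2$, one other entry equal to $-1/\sqrt2$, and the rest zero. This gives $\langle g_lg_l^T,e\rangle\ge M/\sqrt2$. Because $\sum_lg_lg_l^T=\sum_{i\le k}E_i$, some $i\le k$ has $\langle E_i,e\rangle\ge M/\sqrt2$.

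Apply Lemma 2.2 with $q=E_i$ and $y=y_i$. Since $\langle E_i,Ay_i\rangle=1/\theta$, we obtain $S\in\mathcal D$ with $\kappa(S)\le t$ and

$$\mathscr C_e(S)\ge\frac{\theta M}{2\sqrt2}\ge\frac{\varphi_n(t)}{50\sqrt2}\ge\frac{\varphi_n(t)}{71}.$$

The second inequality uses $k\theta\ge nt/10\ge2nt/25$. ∎

### 3.3. Lower bounds for all nonsimplicial cones

Let $K\subseteq\mathbb R^d$ be nonsimplicial, so that $d\ge3$. In this subsection $\|\cdot\|$ is the Euclidean norm and $\mathbb B(c,\rho)$ is a closed Euclidean ball.

**Lemma 3.2.** *There are numbers $\rho,\beta>0$ and vectors $w$, $a_i\in K$, $q_i\in K^*$ $(1\le i\le d-1)$, all of norm one, such that*

(a) $\langle q_i,a_i\rangle=\langle q_i,w\rangle=0$ *and* $\mathbb B(a_i+\rho q_i,\rho)\subseteq K$;

(b) *$q_i$ is the only vector of norm one in $K^*$ that is orthogonal to $a_i$;*

(c) $\mathbb B(q_1+\dots+q_{d-1},2\beta)\subseteq K^*$.

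*Proof.* For $c\in\operatorname{int}K$, the distance from $c$ to $\partial K$ is

$$\rho(c)=\min\{\langle s,c\rangle:s\in K^*,\ \|s\|=1\}.$$

Let $q(c)$ be a minimizer and put $a(c)=c-\rho(c)q(c)$. Then $\langle q(c),a(c)\rangle=0$, and $a(c)$ lies on the boundary of the ball $\mathbb B(c,\rho(c))\subseteq K$. Also $a(c)\ne0$, since otherwise $K$ would contain an open half-space.

The vectors $q(c)$ span $\mathbb R^d$. Indeed, suppose that $v\ne0$ is orthogonal to all of them. Since $\rho(c)=\min_{c'}\langle q(c'),c\rangle$, the distance to $\partial K$ is then constant on $(c+\mathbb Rv)\cap\operatorname{int}K$. So this line never reaches $\partial K$, contrary to pointedness.

Choose a basis $q_i=q(c_i)$, $1\le i\le d$, and put $a_i=a(c_i)/\|a(c_i)\|$. Rescaling the balls and shrinking them toward their points of contact gives the inclusions in (a) with a common $\rho$. If $s\in K^*$ has norm one and $\langle s,a_i\rangle=0$, then

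$$0\le\langle s,a_i+\rho q_i-\rho s\rangle=\rho(\langle s,q_i\rangle-1).$$

This proves (b).

Suppose that $\sum_{l\ne i}q_l\in\partial K^*$ for every $i$. Then some nonzero $v_i\in K$ is orthogonal to this sum, and hence to each $q_l$ with $l\ne i$. Up to positive factors, the $v_i$ form the basis dual to $(q_l)$. Consequently

$$K\subseteq\{x:\langle q_l,x\rangle\ge0\text{ for all }l\}=\operatorname{cone}(v_1,\dots,v_d)\subseteq K,$$

and $K$ is simplicial, a contradiction. After renumbering, $q_1+\dots+q_{d-1}\in\operatorname{int}K^*$, which gives (c). Finally, take $w$ orthogonal to $q_1,\dots,q_{d-1}$. ∎

One family of blocks serves for both remaining lower bounds. Fix $f$ with $\mathbb B(f,1)\subseteq K$, so that $z\preceq f$ whenever $\|z\|\le1$, and put $L=\|f\|$.

If $K$ is polyhedral, (b) shows that every defining inequality active at $a_i$ has normal $q_i$. In that case we decrease $\rho$ so that $a_i\pm\rho w\in K$ for all $i$.

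For $0<h\le h_0:=\min\{\rho,1/(4L)\}$, put

$$M=\begin{cases}\rho/h&\text{if $K$ is polyhedral,}\\ \sqrt{\rho/h}&\text{otherwise.}\end{cases}$$

Then

$$\pm hMw\preceq a_i+hf. \tag{3.5}$$

This is immediate in the polyhedral case. In the other case, $(\rho-h)^2+\rho h\le\rho^2$ shows that $a_i+hq_i\pm\sqrt{\rho h}\,w$ lies in the ball in (a), and we use $q_i\preceq f$.

On $Y=\mathbb R^d\times\mathbb R$ define the strictly feasible block

$$A_h(z,\zeta)=z+M\zeta w.$$

By (3.5), each of the points

$$u_i=h^{-1}a_i+2f$$

is a majorant of $A_h$, and $\langle q_i,u_i\rangle=2\langle q_i,f\rangle$ does not depend on $h$. On the other hand, every majorant $e$ of $A_h$ satisfies

$$\langle s,e\rangle\ge\beta M\qquad\text{whenever }\mathbb B(s,\beta)\subseteq K^*. \tag{3.6}$$

To see this, add the inequalities $\langle s+\beta w,e-Mw\rangle\ge0$ and $\langle s-\beta w,e+Mw\rangle\ge0$.

*End of the proof of Theorem 1.1.* By (3.1), it suffices to treat $t\ge2/h_0$. Take $h=2/t$. Let $e$ be the unit that a rule assigns to $A_h$, scaled so that $\|A_h\|_e=1$. By (c) and (3.6), some $i$ has $\langle q_i,e\rangle\ge\beta M/d$.

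The vector $y=(a_i+2hf,0)$ satisfies $1/2\le\|y\|\le3/2$ and $A_hy=hu_i$. Hence $y/\|y\|$ is $t$-deep, and $\langle q_i,A_hy\rangle\le2hL$. Lemma 2.2 gives $S\in\mathcal D$ with $\kappa(S)\le t$ and

$$\mathscr C_e(S)\ge\frac{\beta}{8dL}\cdot\frac Mh. \tag{3.7}$$

The right-hand side is a positive constant times $t^2$ if $K$ is polyhedral, and times $t^{3/2}$ otherwise. This proves (ii) and (iii). ∎

*Proof of Theorem 1.3(ii).* By (b) and compactness, there is $0<\delta\le1/(2L)$ such that, for all $i$,

$$s\in K^*,\quad\|s\|=1,\quad\langle s,a_i\rangle\le\delta L\quad\Longrightarrow\quad\|s-q_i\|\le\beta/d. \tag{3.8}$$

The vector $(a_i-\delta f,0)$ has norm at least $1/2$. Let $y_i$ be its normalization. Let $N_i$ consist of $y_i$ and of the vectors $\pm v$, where $v$ runs over an orthonormal basis of $y_i^\perp$. Let $S_{i,h}$ be the system formed by $A_h$ and the inequalities $\langle b,y\rangle\ge0$ for $b\in N_i$.

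We first bound $\kappa(S_{i,h})$. For $y=(z,\zeta)$ of norm one, put

$$\psi_i(y)=\min\Big\{\frac{\langle q_i,z\rangle}{2\langle q_i,f\rangle},\ \min_{b\in N_i}\langle b,y\rangle\Big\}.$$

The second term is negative unless $y=y_i$, and the first is negative at $y_i$. The functions $\psi_i$ are continuous and independent of $h$. Hence there is $t_K<\infty$ with $\psi_i\le-1/t_K$ for all $i$.

By (1.2), $\lambda_{u_i}(A_hy)$ is at most the first term of $\psi_i(y)$. Dividing a negative number by $\|A_h\|_{u_i}\le1$ does not increase it. Therefore $\overline v_{u_i}(S_{i,h})\le-1/t_K$. Thus $S_{i,h}\in\mathcal P$ and $\kappa(S_{i,h})\le t_K$ for all $i$ and $h$.

Now let $e$ be the unit that a rule assigns to $A_h$, scaled so that $\|A_h\|_e=1$, and put $R=\max_i\mathscr C_e(S_{i,h})$. The vector $y_i$ satisfies the linear inequalities of $S_{i,h}$, so $\lambda_e(A_hy_i)\le-1/R$. Consequently $\lambda_e(a_i-\delta f)\le-1/(2R)$. By (1.2), there is $s_i\in K^*$ of norm one with

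$$\langle s_i,a_i\rangle+\frac{\langle s_i,e\rangle}{2R}\le\delta\langle s_i,f\rangle\le\delta L\le\frac12.$$

Both terms on the left are nonnegative. Hence $\langle s_i,e\rangle\le R$, and (3.8) gives $\|s_i-q_i\|\le\beta/d$. By (c), the sum $s=\sum_is_i$ satisfies $\mathbb B(s,\beta)\subseteq K^*$. Then (3.6) yields $R\ge\beta M/d$, which tends to infinity as $h\to0$. ∎

*Remark 3.3.* Smoothness and strict convexity of a base of $K$ do not ensure the exponent $3/2$. Let $K=\{x\in\mathbb R^3:x_0\ge\|(x_1,x_2)\|_p\}$ with $2<p<\infty$. Take

$$a_{1,2}=\tfrac1{\sqrt2}(1,\pm1,0),\qquad q_{1,2}=\tfrac1{\sqrt2}(1,\mp1,0),\qquad w=(0,0,1),\qquad f=(2,0,0).$$

Then (3.5) holds with $hM$ equal to a positive constant times $h^{1/p}$. The proof of (3.7) uses only (3.5), (c), and the orthogonality relations in (a), so $\Pi_K(t)\ge c_Kt^{2-1/p}$. We have not proved a matching upper bound for these cones.

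## References

[1] C. D. Aliprantis and R. Tourky, *Cones and Duality*, AMS, Providence, RI, 2007.

[2] A. Belloni and R. M. Freund, *A geometric analysis of Renegar's condition number, and its interplay with conic curvature*, Math. Program., 119 (2009), pp. 95–107.

[3] A. Ben-Tal, L. El Ghaoui, and A. Nemirovski, *Robust Optimization*, Princeton University Press, Princeton, NJ, 2009.

[4] D. Cheung and F. Cucker, *A new condition number for linear programming*, Math. Program., 91 (2001), pp. 163–174.

[5] D. Cheung, F. Cucker, and J. Peña, *A condition number for multifold conic systems*, SIAM J. Optim., 19 (2008), pp. 261–280.

[6] J. Demmel, *The condition number of equivalence transformations that block diagonalize matrix pencils*, SIAM J. Numer. Anal., 20 (1983), pp. 599–610.

[7] M. L. Doğan, A. Ergür, and E. Tsigaridas, *Optimal preconditioning is a geodesically convex optimization problem*, arXiv:2512.06618, 2025.

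[8] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Clarendon Press, Oxford, 1994.

[9] R. M. Freund and J. R. Vera, *Some characterizations and properties of the "distance to ill-posedness" and the condition measure of a conic linear system*, Math. Program., 86 (1999), pp. 225–260.

[10] J.-L. Goffin, *The relaxation method for solving systems of linear inequalities*, Math. Oper. Res., 5 (1980), pp. 388–414.

[11] A. Jambulapati, J. Li, C. Musco, A. Sidford, and K. Tian, *Fast and near-optimal diagonal preconditioning*, arXiv:2008.01722, 2020.

[12] R. V. Kadison, *Order properties of bounded self-adjoint operators*, Proc. Amer. Math. Soc., 2 (1951), pp. 505–510.

[13] H. Li, H. Liu, D. Ge, and Y. Ye, *A curvature-aware rank-adaptive distributed augmented-Lagrangian solver for large-scale SDPs*, arXiv:2607.17933, 2026.

[14] J. Peña and V. Roshchina, *A data-independent distance to infeasibility for linear conic systems*, arXiv:1805.09494, 2018.

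[15] J. Peña, V. Roshchina, and N. Soheili, *Some preconditioners for systems of linear inequalities*, arXiv:1306.5287, 2013.

[16] J. Renegar, *Linear programming, complexity theory and elementary functional analysis*, Math. Program., 70 (1995), pp. 279–351.

[17] A. van der Sluis, *Condition numbers and equilibration of matrices*, Numer. Math., 14 (1969), pp. 14–23.
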